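# Exploring $k$ out of Top $\rho$ Fraction of Arms under Arbitrary Combinatorial Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to identify $k$ arms that all lie in the top $\rho$ fraction of a population, up to a tolerance $\epsilon$, when the chosen set must also belong to a given family, such as the assignments, tours or schedules of a problem. The family is arbitrary. It enters our bounds through one number $N\ge k$, its effective size, defined through spread distributions. When the means are random and $\rho$ exceeds the level needed for a solution to exist by a polylogarithmic factor, we give an algorithm with error probability $\delta$ that takes
$$O\big(\epsilon^{-2}(N/\rho+N\log N+k\log(1/\delta))\big)$$
samples. The means may be dependent and differently distributed. We prove matching lower bounds for $N$ polynomial in $k$, and determine the price of an unknown threshold. Hypergraph matchings, Hamilton cycles, bounded-degree spanning trees, Latin squares and Steiner triple systems all have $N=O(k)$. For these families, a feasible set of $k$ good arms therefore costs the same, up to constants, as $k$ unconstrained good arms. With worst-case means and rare good arms, we show that the cost is larger by a factor $\Theta(\log k)$.

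## 1 INTRODUCTION

**Background.** In pure exploration, a learner samples the arms of a stochastic bandit in order to recommend some of them. Finding the best arms has a cost that grows with the number $n$ of arms. Quantile exploration avoids this cost by accepting any arms in the top $\rho$ fraction. Ren, Liu and Shroff [1] showed that, when the threshold of that fraction is known, $k$ such arms cost
$$\Theta\Big(\frac{k}{\epsilon^2}\Big(\frac1\rho+\log\frac k\delta\Big)\Big)\tag{1}$$
samples. In effect the learner screens $O(k/\rho)$ arms and carefully tests $O(k)$ of them.

This result needs any $k$ good arms to be acceptable together. That often fails. If an arm is a pair of a worker and a job, the chosen pairs must form an assignment. If an arm is a triple of a class, a teacher and a time slot, the chosen triples must form a timetable. A learner can then no longer keep good arms as it finds them, because they may not extend to a feasible set.

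We ask whether the savings of quantile exploration survive such constraints. There are three difficulties. First, a general family has no greedy or augmenting structure. Second, arms chosen in advance are wasteful: already for assignments, $\Omega(k\log k/\rho)$ of them are needed before every worker has a good job. Third, a careful test is expensive, so few arms outside the final answer can receive one.

**Model and Notations.** Let $X$ be a set of $n$ arms, and let $\mathcal H$ be a known family of $k$-subsets of $X$, called *feasible*. Arm $a$ has mean $\mu_a$. Given the means, rewards are independent. We take them to be Bernoulli, since a reward $x\in[0,1]$ can be replaced by a coin of bias $x$. Throughout, $\epsilon,\delta,\rho\in(0,1/2]$, logarithms are natural, and sample complexity is the expected number of samples. We do not bound computation.

A random subset $S$ of $X$, or its law, is *$q$-spread* if
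$$\mathbb P\{U\subseteq S\}\le q^{|U|}\quad\text{for all }U\subseteq X.$$
If $\mathcal H$ supports a $q$-spread law, we say that it has *effective size* $N=qn$. Summing over singletons gives $N\ge k$. The following families have $N=O(k)$.

- All $k$-subsets, with $q=k/n$. Letting $n\to\infty$ gives the setting of [1].
- Perfect $d$-dimensional matchings in $X=[k]^d$, for fixed $d$. A uniform one contains $t$ given arms with probability at most $((k-t)!/k!)^{d-1}\le(e/k)^{(d-1)t}$.
- Hamilton cycles, or copies of a bounded-degree spanning tree, on $v$ vertices. Here the arms are edges and $q=O(1/v)$ [11].
- Latin squares and Steiner triple systems of order $v$. Here the arms are triples and $q=O(1/v)$ [16, 17].

In each problem below, the learner must return, with probability at least $1-\delta$, a feasible set whose arms all have mean at least $\lambda-\epsilon$. The letters stand for Constrained, Random or Worst-case means, and Known or Unknown threshold.

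**Problem 1 (C-RK).** The threshold $\lambda\in[0,1]$ is known. The means have an unknown joint law satisfying
$$\mathbb P\{\mu_a\ge\lambda\mid(\mu_b)_{b\ne a}\}\ge\rho\quad\text{for every }a.$$

The basic case is that of independent draws from an unknown distribution function $\mathcal F$, with $\lambda=\lambda_\rho:=\sup\{x:\mathcal F(x)\le1-\rho\}$.

**Problem 2 (C-RU).** The means are independent draws from $\mathcal F$, and $\lambda=\lambda_\rho$ is unknown. As in [1], the learner may draw further arms from $\mathcal F$. These belong to no feasible set.

**Problem 3 (C-WK).** The means are fixed and arbitrary, and $\lambda,m,N$ are known. At most $m=\rho n$ arms have mean at least $\lambda-\epsilon$. Some unknown $(N/m)$-spread law is supported on the feasible sets whose arms all have mean at least $\lambda$.

Our algorithms for Problems 1 and 2 assume that, for a large absolute constant $C_0$,
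$$\rho\ \ge\ C_0\,q\log^3(eN)\log(1/\delta).\tag{2}$$
Such a condition is necessary up to the logarithmic factors. Suppose arms are good independently with probability $\rho$, and a feasible set of good arms exists with probability at least $1/2$. Choosing one, conditionally on its existence, gives a $2\rho$-spread law on $\mathcal H$.

## 2 RELATED WORKS

**Table 1.** Sample complexities, with the common factor $\epsilon^{-2}$ omitted. The theorems give the parameter ranges.

| Problem | Work | Sample complexity |
|---|---|---|
| No constraint, known threshold | [1] | $\Theta(\frac k\rho+k\log\frac k\delta)$ |
| No constraint, unknown threshold | [1] | $O(\frac k\rho+k\log\frac k\delta+\frac1\rho\log^2\frac1\delta)$ |
| Best basis of a matroid | [8] | $O(n\log\frac k\delta)$ |
| C-RK, every family with $N=O(k)$ | **This paper** | $\Theta(\frac k\rho+k\log\frac k\delta)$ |
| C-RK, worst family, $N\le k^{O(1)}$ | **This paper** | $\Theta(\frac N\rho+N\log N+k\log\frac1\delta)$ |
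| C-RU, in both cases | **This paper** | the C-RK rate plus $\Theta(\frac1\rho\log\frac1\delta)$ |
| C-WK, worst family, $\rho\le1/\log N$ | **This paper** | $\Theta(\frac N\rho\log k+k\log\frac1\delta)$ |

Finding one arm above a quantile was studied by Goschin et al. [2], Roy Chaudhuri and Kalyanakrishnan [3], Aziz et al. [5], and Gong and Sellke [6]. The case of several arms is treated in [1, 4]. None of these works restricts which arms may be returned together.

Combinatorial pure exploration [7, 8, 9] allows constraints but competes with the best feasible set. Its bounds therefore grow with $n$. For $d$-dimensional matchings $n=k^d$, while our bound is nearly linear in $k$.

Spread laws come from the study of thresholds in random structures [10, 11, 12]. The *spread lemma* [11], in the form of [13, Theorem 1.2], concerns a family of $k$-sets, $k\ge2$, that supports a $q$-spread law. It states that a random set containing each element independently with probability $Cq\log k$ contains a member with probability at least $0.9$, where $C$ is absolute. This suggests screening $N\log k/\rho$ arms and carefully testing $N\log k$ of them. Our algorithm removes the factor $\log k$ from both counts.

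With noiseless queries, adaptivity is known to save this logarithm for particular graph properties. Ferber et al. [14] treat Hamilton cycles, and Frieze et al. [15] treat Hamilton cycles and perfect matchings, among other properties, in a related online model. Their constants and density ranges are sharper than ours, and their methods use the structure of the property.

We borrow two techniques. Resampling a planted set from its posterior, and the likelihood-ratio computation in Lemma 5, come from Mossel et al. [13]. Lemma 6 is a version of Marton's coupling [18]. Extracting a small core from a family is also familiar from spread approximations [19], although our core has a different defining property.

## 3 LOWER BOUND ANALYSIS

The first bound holds already for independent means with a known two-point prior.

**Theorem 1 (Lower bound for C-RK).** *Let $\epsilon\le1/4$ and $\delta\le1/80$.*

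*(a) For every family $\mathcal H$, every algorithm needs $\Omega\big(\frac{k}{\epsilon^2}(\frac1\rho+\log\frac k\delta)\big)$ samples.*

*(b) If $k$ is large enough and $8k\le N\le n\le\exp(k^{1/5})$, there is a family of effective size $N$ on $n$ arms for which every algorithm needs $\Omega\big(\frac{N}{\epsilon^2}(\frac1\rho+\log k)\big)$ samples.*

*Both statements hold even if further arms may be drawn from the prior.*

*Proof Sketch.* Raising an arm's posterior probability of being good to $1-\eta$ costs $\Omega(\epsilon^{-2}(1/\rho+\log(1/\eta)))$ samples per arm so raised. Any algorithm must do this for $\Omega(k)$ arms with $\eta=8\delta/k$. For a random family, it must do so for $\Omega(N)$ arms with $\eta=k^{-1/4}$. The full proof is in Section A. $\square$

Without the threshold, finding even one arm of mean at least $\lambda_\rho-\epsilon$ takes $\Omega(\frac1{\rho\epsilon^2}\log\frac1\delta)$ samples for some prior ([3, Corollary 3.4]; see also [1, Corollary 4]). This gives the following.

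**Corollary 2 (Lower bound for C-RU).** *For $\epsilon<1/\sqrt{32}$ and $\delta<e^{-8}/40$, the bounds of Theorem 1 hold for C-RU with an added term $\Omega(\frac1{\rho\epsilon^2}\log\frac1\delta)$.*

Worst-case means are harder.

**Theorem 3 (Lower bound for C-WK).** *Let $\epsilon\le1/4$ and $\delta\le1/80$. Let $k\le N$ be large enough, and let $m/N$ and $N/\rho$ be integers. There is a family for which every algorithm needs $\Omega\big(\frac1{\epsilon^2}(\frac N\rho\log k+k\log\frac1\delta)\big)$ samples on some instance.*

*Proof Sketch.* The arms form $N/\rho$ groups of identical arms, and the constraint forces the learner to find all $k$ good groups. Typically one of them looks bad for its first $\Omega(\epsilon^{-2}\log k)$ samples. The full proof is in Section B. $\square$

## 4 ALGORITHMS FOR THE C-RK PROBLEM

The algorithm has two parts. A search policy decides which arm to examine next, and a filter turns samples of that arm into a yes or a no. A yes is expensive, so the policy must receive few of them. The probability of a yes is unknown and varies with the history, so the policy may use only a lower bound on it.

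**Theorem 4 (Theoretical performance of Search).** *There is an absolute constant $C_1$ with the following property. Let $\mathcal H$ have effective size $N=qn$, let $i\ge1$ be an integer, and let $C_1iq\log^3(eN)\le\theta\le1$. There is a deterministic policy $\mathrm{Search}(i,\theta)$ that queries at most $C_1iN/\theta$ distinct arms and receives at most $C_1iN$ yes answers. If each answer is yes with conditional probability at least $\theta$ given the earlier answers, then with probability at least $1-8^{-i}$ the arms answered yes contain a feasible set.*

### 4.1 Cores and refills

Put $p=21q$ and $P=pn=21N$. The hypothesis of Theorem 4 lets us assume $p\le1/2$. A *$p$-random* set contains each element independently with probability $p$. We write $H$ for entropy and $h$ for binary entropy, and define
$$\varphi(x)=x\log(1/x),\qquad\psi(x)=x\log(P/x),\qquad\varphi(0)=\psi(0)=0.$$

We first work in a simpler *coin model*. In each round the learner tosses one coin per arm, with a bias of its choice in $[0,p]$. An arm is *acquired* once one of its coins lands heads. The *load* is the sum of all biases used. We want to acquire a feasible set with load $O(N)$ in few rounds.

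The learner will hold a target $S$, some of whose arms are missing, inside a pool $Y$ whose other arms are acquired. It repeatedly exchanges $S$ for another target in the pool. Some arms may never be exchanged, for example an arm that determines how all the others must be chosen. The next lemma places these arms in a small core, which will be acquired first.

**Lemma 5 (Core).** *Let $S$ be a $q$-spread random set, not necessarily of fixed size. It can be coupled with a set $T\subseteq S$ so that the following hold. Here $Y=S\cup W$, where $W$ is $p$-random and independent of $(S,T)$.*

*(i) $\mathbb E|T|\le\mathbb E|S|/21$.*

*(ii) Fix an arm $a$. Let $f=f(S,T)\in[0,1]$ vanish unless $a\in S\setminus T$, and let $g=\mathbb E[f\mid Y,T]$. Then $\mathbb E\varphi(g)\ge\mathbb E\varphi(f)+2\,\mathbb Ef$.*

*Proof.* The couplings with $T\subseteq S$ form a compact set. Choose one that maximizes
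$$2\,\mathbb E|T|+H(S\mid Y,T).$$

For (ii), let $\tau>0$ be small, and let $B$ be a bit with $\mathbb P\{B=1\mid S,T,Y\}=\tau f$. Form $T^+$ by adding $a$ to $T$ when $B=1$. This is another admissible coupling, and
$$H(S\mid Y,T^+)\ge H(S\mid Y,T,B)=H(S\mid Y,T)-I(S;B\mid Y,T).$$
Maximality gives
$$2\tau\,\mathbb Ef\le I(S;B\mid Y,T)=\mathbb Eh(\tau g)-\mathbb Eh(\tau f).$$
We have $h(\tau x)=\tau\varphi(x)+\tau x\log(e/\tau)+O(\tau^2)$ and $\mathbb Eg=\mathbb Ef$. Dividing by $\tau$ and letting $\tau\to0$ proves (ii).

For (i), comparison with the coupling $T=\emptyset$ gives
$$I(S;T\mid Y)\le2\,\mathbb E|T|.\tag{3}$$
Let $\nu$ be the law of $S$, and define
$$L_U(Y)=\sum_{S':\,U\subseteq S'\subseteq Y}\nu(S')\,p^{-|S'|}.$$
By Bayes' rule, $\mathbb P\{U\subseteq S\mid Y\}=L_U/L_\emptyset$. Moreover, $L_\emptyset$ is the likelihood ratio of $Y$ against a $p$-random set, so $\mathbb E\log L_\emptyset\ge0$. The law of $S$ given $(Y,T)$ is supported on supersets of $T$. Its divergence from the law given $Y$ is therefore at least $\log(L_\emptyset/L_T)$, and
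$$I(S;T\mid Y)\ge-\mathbb E\log L_T(Y).$$
By spreadness,
$$\mathbb E[L_T(Y)\mid S,T]=\sum_{S'\supseteq T}\nu(S')p^{-|S'\cap S|}\le\sum_{U:\,T\subseteq U\subseteq S}(q/p)^{|U|}\le21^{-|T|}e^{|S|/21}.$$
Jensen's inequality now gives $I(S;T\mid Y)\ge\mathbb E|T|\log21-\mathbb E|S|/21$. Since $\log21>3$, (i) follows from (3). $\square$

A new pool after each exchange would add load $P$ every time. We repair the old pool instead.

**Lemma 6 (Refill).** *Let $R$ be an observed random subset of $X'\subseteq X$. Suppose its law is known and has divergence $\kappa$ from the $p$-random law on $X'$. With one round of expected load at most $\sqrt{2P\kappa}$, the learner can form an exactly $p$-random subset $Z$ of $X'$, each of whose arms is in $R$ or landed heads in that round.*

*Proof.* Order $X'$, and let $r_a$ be the conditional probability that $a\in R$ given the earlier coordinates of $R$.

- If $r_a\ge p$ and $a\in R$, put $a$ in $Z$ with probability $p/r_a$.
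- If $r_a<p$ and $a\in R$, put $a$ in $Z$.
- If $r_a<p$ and $a\notin R$, toss a coin of bias $(p-r_a)/(1-r_a)\le p$, and put $a$ in $Z$ on heads.

All other biases are zero. Given the earlier coordinates of $R$ and $Z$, arm $a$ enters $Z$ with probability $p$. Hence $Z$ is $p$-random.

The expected load is $\sum_a\mathbb E(p-r_a)_+$. For the binary divergence $\mathrm{kl}$, we have $(p-r)_+^2\le2p\,\mathrm{kl}(r,p)$ and $\sum_a\mathbb E\,\mathrm{kl}(r_a,p)=\kappa$. Cauchy–Schwarz finishes the proof. $\square$

### 4.2 Exchanging the missing arms

Let $\nu_0$ be a $q$-spread law on $\mathcal H$. Given $\nu_j$, let $\pi_j$ be the law of $(S,T)$ from Lemma 5, and let $\nu_{j+1}$ be the law of $T$. A subset of a $q$-spread set is $q$-spread, so this recursion is valid. The expected size under $\nu_j$ is at most $21^{-j}k$. Put
$$J=\lceil\log(100k)\rceil,\qquad \ell=\lceil\log(100JP)\rceil.$$

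> **Algorithm 1: Exchange**
>
> 1. Draw $S\sim\nu_J$. Toss all coins with bias $p$, and let $Y$ be the union of $S$ and the arms that landed heads.
> 2. For $j=J-1,\dots,0$, perform *phase $j$*:
>    - Set $T\leftarrow S$, and redraw $S$ from $\pi_j$ given $T$. Set $M\leftarrow S\setminus T$ and $Y\leftarrow Y\cup S$.
>    - Repeat $2\ell^2$ times:
>      - (a) Draw $S'$ independently from the conditional law of $S$ given $(Y,T)$.
>      - (b) Set $M'=M\cap S'$ and $R=Y\setminus(S'\cup M)$.
>      - (c) Apply Lemma 6 on $X\setminus S'$, using the conditional law of $R$ given $(T,S',M')$, to obtain $Z$.
>      - (d) Set $(S,M,Y)\leftarrow(S',M',S'\cup Z)$.
> 3. Return $S$.

Every conditional law used here is determined by the preceding steps, so the learner knows it. During phase $j$ the following invariant holds:

$(*)$ *$(S,T)\sim\pi_j$ and $M\subseteq S\setminus T$. Given $(T,S,M)$, the set $Y\setminus S$ is $p$-random on $X\setminus S$.*

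It holds at the start of a phase because, given $T$, the new target is drawn independently of the pool. Step (a) preserves the law of $(T,S,Y)$, and step (c) restores the conditional law of the pool.

**Lemma 7 (Progress within a phase).** *Let $b_t$ be the expected size of $M$ after $t$ repetitions. Then $b_t$ is nonincreasing, and:*

*(i) $\sum_{s\ge t}b_s\le\psi(b_t)$, even if the phase is continued indefinitely;*

*(ii) the next repetition has expected load at most $\sqrt{2P(\psi(b_t)+3b_t)}$.*

*Proof.* Monotonicity follows from $M'\subseteq M$. Fix $t$, and write $b=b_t$, $b'=b_{t+1}$ and $d=b-b'$. Define
$$f_a=\mathbb P\{a\in M\mid T,S\},\qquad g_a=\mathbb P\{a\in M\mid T,Y\},\qquad E_t=\sum_a\mathbb E\varphi(f_a).$$
Since $f_a=0$ for $a\notin S$ and $\mathbb E|S|\le P$, Jensen's inequality gives $0\le E_t\le\psi(b_t)$. We also use
$$\psi(b')+\psi(d)=\psi(b)+b\,h(d/b)\le\psi(b)+b\log2.\tag{4}$$

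(i) By $(*)$, $Y$ and $M$ are independent given $(T,S)$. Hence $g_a=\mathbb E[f_a\mid T,Y]$, and Lemma 5(ii) gives
$$\sum_a\mathbb E\varphi(g_a)\ge E_t+2b.$$
We bound the left side by splitting it into $a\in S'$ and $a\in Y\setminus S'$. Outside $Y$ we have $g_a=0$.

Since $S'$ and $M$ are independent given $(T,Y)$,
$$\mathbb P\{a\in M'\mid T,S'\}=\mathbf 1_{a\in S'}\,\mathbb E[g_a\mid T,S'].$$
By concavity of $\varphi$, the first part is at most $E_{t+1}$. For the second part, $\mathbb E\sum_{a\in Y\setminus S'}g_a=d$ and $\mathbb E|Y\setminus S'|\le P$. Jensen's inequality bounds it by $\psi(d)$. Thus
$$E_t+2b\le E_{t+1}+\psi(d).$$
Put $\Delta_t=\psi(b_t)-E_t\ge0$. By (4),
$$\Delta_{t+1}\le\Delta_t-(2-\log2)b_t\le\Delta_t-b_t.$$
Summing proves (i).

(ii) Let $K=(T,S')$ and $D=M\setminus S'$, so that $\mathbb E|D|=d$. Given $K$, the set $Y\setminus S'=R\sqcup D$ has the $p$-random law $\omega$ on $X\setminus S'$. Therefore
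$$\mathbb E\log\frac1{\omega(R)}+d\log\frac{1-p}p=H(Y\setminus S'\mid K)\le H(M'\mid K)+H(R\mid K,M')+H(D).$$
The average divergence in step (c) is $\kappa=\mathbb E\log(1/\omega(R))-H(R\mid K,M')$. Hence
$$\kappa\le H(M'\mid K)+H(D)-d\log\frac{1-p}p.$$
Subadditivity of entropy and $h(x)\le\varphi(x)+x$ give $H(M'\mid K)\le\psi(b')+b'$ and $H(D)\le d\log(en/d)$. Using $p\le1/2$ and (4),
$$\kappa\le\psi(b')+b'+\psi(d)+d\log(2e)\le\psi(b)+3b.$$
Lemma 6 and concavity of the square root prove (ii). $\square$

**Lemma 8 (Theoretical performance of Exchange).** *Exchange uses $O(\log^3(eN))$ rounds and has expected load $O(N)$. It returns a feasible set, and with probability at least $0.98$ all arms of this set have been acquired.*

*Proof.* The number of rounds is $1+2J\ell^2$. The output has law $\nu_0$, so it is feasible.

Say that time $t$ of a phase has *level* $s$ if $Pe^{-s-1}<b_t\le Pe^{-s}$. In phase $j$ we have $b_0\le21^{-j}k\le Pe^{-j-1}$. Hence only levels $s\ge1$ occur, and level $s$ occurs in at most $s$ phases.

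Apply Lemma 7(i) at the first time of level $s$. Since $\psi$ increases on $[0,P/e]$, a phase has at most $es$ times of that level. By Lemma 7(ii), the total expected load is at most
$$P+P\sum_{s\ge1}es^2\sqrt{2(s+3)}\,e^{-s/2}=O(N).$$

Fewer than $2\ell^2$ times have level below $\ell$. Each phase therefore ends with $\mathbb E|M|\le Pe^{-\ell}\le1/(100J)$. The set drawn in Line 1 has expected size at most $1/100$. With probability at least $0.98$, that set is empty and every phase ends with $M=\emptyset$. On this event, induction over the steps shows that all arms of $Y\setminus M$ are always acquired. This includes the output. $\square$

*Proof of Theorem 4.* **Repetition.** The expected number of heads equals the expected load. Toss the coins one at a time, and stop a run of Exchange before either quantity can exceed $C_2N$. For a large constant $C_2\ge1$, Markov's inequality shows that the stopped run fails with probability at most $1/16$. Then $i$ independent runs all fail with probability at most $16^{-i}$. If $C_1$ is large, they use at most $\theta/p$ rounds in total.

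**Independent answers.** Suppose first that each arm answers yes independently with probability exactly $\theta$. We simulate the coins. Give each arm an independent uniform label $V_a\in(0,1]$ and a pointer $x_a=0$. To toss a coin of bias $u$ for an arm not yet acquired, advance its pointer to the value $x_a'$ defined by
$$1-\theta x_a'=(1-\theta x_a)(1-u).$$
Query the arm if $V_a\in(x_a,x_a']$, and report heads exactly when it is queried and answers yes. Coins for acquired arms are tossed privately.

Each advance is at most $u/\theta$, so the pointers never exceed $1$. An arm is still unacquired at pointer value $x$ with probability $1-\theta x$. Hence each coin has the required bias given the earlier coins.

The number of yes answers is at most $C_2iN$. Given the whole coin history, the unacquired arms have been queried independently, with probabilities $(1-\theta)x_a/(1-\theta x_a)\le x_a$. These sum to at most $C_2iN/\theta$. By Chernoff's bound, there are more than $6C_2iN/\theta$ no answers with probability at most $2^{-6i}$. Since $16^{-i}+2^{-6i}\le8^{-i}$, some policy respects both budgets of the theorem and succeeds with probability at least $1-8^{-i}$.

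**Dependent answers.** Let $v(A,D)$ be the best success probability under independent answers and the two budgets, when the arms in $A$ have answered yes and those in $D$ have answered no. Let Search be a deterministic optimal policy, obtained by backward induction, that stops once $A$ contains a feasible set. If it queries $a$, then
$$v(A,D)=\theta\,v(A\cup\{a\},D)+(1-\theta)\,v(A,D\cup\{a\}).$$
Every continuation allowed from $(A,D\cup\{a\})$ is also allowed from $(A,D)$. Hence $v(A,D\cup\{a\})\le v(A,D)$, and so $v(A\cup\{a\},D)\ge v(A,D)$. A yes is thus at least as valuable as a no, even though it uses up part of the yes budget.

It follows that $v$ is a submartingale whenever each yes has conditional probability at least $\theta$. Its final value is the indicator of success, and $v(\emptyset,\emptyset)\ge1-8^{-i}$. $\square$

### 4.3 From samples to answers

An ordinary sequential test can spend a long time on arms just below its threshold and then reject them. The following filter avoids this: an arm can be expensive only in proportion to its chance of passing.

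> **Algorithm 2: Filter$(a,\lambda,\epsilon,\beta)$**
>
> 1. Set $L=\lceil8\epsilon^{-2}\log(1/\beta)\rceil$, and draw $\tau$ uniformly from $\{1,\dots,L\}$.
> 2. Take samples $\xi_1,\xi_2,\dots$ of $a$, at most $\tau$ of them. Answer no as soon as $\sum_{s\le t}(\xi_s-\lambda+\epsilon/4)\le-1/\epsilon$.
> 3. Otherwise take $L$ new samples, and answer yes if and only if their mean is at least $\lambda-3\epsilon/4$.

**Lemma 9 (Theoretical performance of Filter).** *Let $\beta\le1/2$, and let $y$ be the probability of a yes. If $\mu_a\ge\lambda$, then $y\ge1/4$. If $\mu_a<\lambda-\epsilon$, then $y\le\beta$. For every $\mu_a$, the expected number of samples is at most $17\epsilon^{-2}+4Ly$.*

The proof is in Section C.

To *check a set at level $\gamma$*, sample each of its arms $\lceil8\epsilon^{-2}\log(k/\gamma)\rceil$ times, and accept if all empirical means are at least $\lambda-3\epsilon/4$. By Hoeffding's inequality, a set whose means are all at least $\lambda-\epsilon/2$ is rejected with probability at most $\gamma$. A set with a mean below $\lambda-\epsilon$ is accepted with probability at most $\gamma$.

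> **Algorithm 3: AL-C-RK$(\mathcal H,\rho,\epsilon,\delta,\lambda)$**
>
> 1. Set $r=\lceil\log_8(4/\delta)\rceil$ and $\theta=\rho/4$.
> 2. For $i=1,\dots,r$:
>    - Put $Q_i=C_1iN/\theta$. Run $\mathrm{Search}(i,\theta)$ afresh, answering a query to $a$ by $\mathrm{Filter}(a,\lambda,\epsilon/2,8^{-i}/Q_i)$.
>    - If it finds a feasible set, check that set at level $8^{-r}/r$, and return it if it is accepted.
> 3. Return any feasible set.

**Theorem 10 (Theoretical performance of AL-C-RK).** *For every family of effective size $N$ satisfying (2), AL-C-RK solves C-RK with expected sample complexity*
$$O\Big(\frac1{\epsilon^2}\Big(\frac N\rho+N\log N+k\log\frac1\delta\Big)\Big).$$

*Proof.* *Correctness.* Imagine that all $r$ attempts are run, and consider attempt $i$ by itself. When it queries $a$, its earlier answers depend only on the means and samples of other arms. The assumption of Problem 1 and Lemma 9 show that the answer is yes with conditional probability at least $\rho/4$. By (2), Theorem 4 applies, and Search fails with probability at most $8^{-i}$.

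The probability that some arm of mean below $\lambda-\epsilon/2$ answers yes is also at most $8^{-i}$. Including the check, attempt $i$ fails to produce an accepted set with probability at most $3\cdot8^{-i}$. An incorrect set is accepted in some attempt with probability at most $8^{-r}$. The total error is at most $4\cdot8^{-r}\le\delta$.

*Sample complexity.* The budgets of Search hold for every sequence of answers. In attempt $i$, the filter has $L=O(\epsilon^{-2}(i+\log(N/\rho)))$. Given the means and all earlier attempts, Lemma 9 bounds the expected cost of its filters by
$$O(Q_i/\epsilon^2)+4L\,C_1iN=O\big(i^2\epsilon^{-2}N(1/\rho+\log N)\big).$$
Its check costs $O(k\epsilon^{-2}\log(k/\delta))$. Attempt $i\ge2$ is reached with probability at most $3\cdot8^{-(i-1)}$. Summing over $i$ and using $k\le N$ proves the bound. $\square$

**Remark.** If $N=O(k)$, the bound is (1), and Theorem 1(a) shows that it is optimal for each such family individually. For $N$ polynomial in $k$, the two parts of Theorem 1 show that all three terms are necessary for some family.

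## 5 ALGORITHMS FOR THE C-RU PROBLEM

We use the procedure LambdaEstimation of [1, Lemma 9]. With parameters $(\rho,\epsilon,\delta)$, it takes $O(\rho^{-1}\epsilon^{-2}\log^2(1/\delta))$ samples and returns a value in $[\lambda_\rho-\epsilon,\lambda_{\rho/2}]$ with probability at least $1-\delta$.

AL-C-RU runs it $\lceil8\log(2/\delta)\rceil$ times with parameters $(\rho,\epsilon/2,1/4)$, each time on new arms drawn from $\mathcal F$. Let $\hat\lambda$ be a median of the results, clipped to $[0,1]$. The algorithm then calls AL-C-RK$(\mathcal H,\rho/2,\epsilon/2,\delta/2,\hat\lambda)$.

**Theorem 11 (Theoretical performance of AL-C-RU).** *Under (2), AL-C-RU solves C-RU with expected sample complexity*
$$O\Big(\frac1{\epsilon^2}\Big(\frac N\rho+N\log N+\Big(k+\frac1\rho\Big)\log\frac1\delta\Big)\Big).$$

*Proof.* The estimates cost $O(\rho^{-1}\epsilon^{-2}\log(1/\delta))$ samples. By Hoeffding's inequality, with probability at least $1-\delta/2$ more than half of them lie in $[\lambda_\rho-\epsilon/2,\lambda_{\rho/2}]$. Then so does $\hat\lambda$.

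The estimate is independent of the means in $X$. On this event each of those means is at least $\hat\lambda$ with probability at least $\rho/2$, so Theorem 10 gives both correctness and the cost. Off this event, all $r$ attempts together cost at most $O(r^3)$ times the bound of Theorem 10. Since $\delta r^3=O(1)$, the claim follows. $\square$

**Remark.** By Corollary 2, this is optimal in the same cases as Theorem 10. The price of not knowing the threshold does not depend on the constraint.

## 6 ALGORITHMS FOR WORST-CASE MEANS

In C-WK the spread law is unknown, so Exchange cannot be used. When good arms are rare, choosing the arms in advance turns out to be optimal.

Let $u=4C(N/m)\log k$, where $C\ge1$ is the constant of the spread lemma. An attempt of AL-C-WK selects each arm independently with probability $u$, and applies $\mathrm{Filter}(a,\lambda,\epsilon/2,1/(100un))$ to each selected arm. If the yes arms contain a feasible set, it checks one such set at level $\delta/4$. Attempts are repeated until a set is accepted.

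**Theorem 12 (Theoretical performance of AL-C-WK).** *If $k\ge2$ and $u\le1$, AL-C-WK solves C-WK with expected sample complexity*
$$O\Big(\frac1{\epsilon^2}\Big(N\log k\,\Big(\frac1\rho+\log N\Big)+k\log\frac1\delta\Big)\Big).$$

*Proof.* Each arm of mean at least $\lambda$ is selected and answers yes with probability at least $u/4$, independently of the others. By the spread lemma, the yes arms contain a feasible set with probability at least $0.9$. Some arm of mean below $\lambda-\epsilon/2$ answers yes with probability at most $0.01$.

Each attempt therefore ends the algorithm with probability at least $1/2$. There are at most two attempts in expectation, and the error probability is at most $\delta/2$.

By Lemma 9, the filters of one attempt cost $O(un/\epsilon^2)+4L(um+0.01)$ in expectation, where $L=O(\epsilon^{-2}\log(N/\rho))$. Substituting $um=4CN\log k$ and $un=um/\rho$, and adding the check, proves the bound. $\square$

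**Remark.** For $\rho\le1/\log N$ this matches Theorem 3. In this range, at constant confidence, random means cost $\Theta(N/(\rho\epsilon^2))$ and worst-case means cost $\Theta(N\log k/(\rho\epsilon^2))$. Without constraints, the two models have the same complexity whenever $k\le m/2$ [1].

## 7 CONCLUSION

We extended quantile exploration to arbitrary families of feasible sets. For random means, the effective size determines the minimax sample complexity in the ranges of Table 1, with or without knowledge of the threshold. Every constraint with $N=O(k)$ costs only a constant factor.

Three questions remain open. The first is whether $\log^3(eN)$ in (2) can be lowered to $\log k$. The second is the gap of up to a factor $\log N$ for worst-case means when $\rho>1/\log N$. The third is computational: our search policy is not efficient in general, and we do not know for which families the same sample complexity can be reached in polynomial time.

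# Supplementary Materials

In Sections A and B, a *good* arm has mean $\frac12+\epsilon$, a *bad* arm has mean $\frac12-\epsilon$, and $\lambda=\frac12+\epsilon$. A correct output contains only good arms. For $\epsilon\le1/4$ we have $\log\frac{1+2\epsilon}{1-2\epsilon}\le5\epsilon$. The divergence between the two reward laws is therefore at most $10\epsilon^2$ in either direction.

## A PROOF OF THEOREM 1

Let the arms be good independently with probability $\rho$. Their posteriors remain independent at all times. For $\eta\le1/10$, call an arm of $X$ *certified* from the first time its posterior probability of being bad is at most $\eta$. Let $A$ be the set of arms certified by the time the algorithm stops.

**Claim 1.** *The expected number of samples is at least $\frac{\mathbb E|A|}{50\epsilon^2}\big(\frac1\rho+\log\frac1\eta\big)$.*

*Proof.* Fix $a$, and let $\alpha$ and $\beta$ be the probabilities of $a\in A$ given that $a$ is good and bad, respectively. Evaluating the posterior at the time of certification gives
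$$\rho\alpha\ge(1-\eta)\mathbb P\{a\in A\},\qquad(1-\rho)\beta\le\eta\,\mathbb P\{a\in A\}.$$
We may assume $\alpha>0$. Then $\beta/\alpha\le\eta/(1-\eta)\le1/9$. The inequality $\mathrm{kl}(x,y)\ge x\log(x/y)-x+y$ now gives
$$\mathrm{kl}(\alpha,\beta)\ge\tfrac\alpha2\log\tfrac1\eta,\qquad\mathrm{kl}(\beta,\alpha)\ge\tfrac\alpha2.$$
Let $n_a$ be the number of samples of $a$. Apply the usual change of measure [20, Lemma 1] in both directions, averaging over the other means. This gives
$$10\epsilon^2\,\mathbb En_a\ge\rho\,\mathrm{kl}(\alpha,\beta)+(1-\rho)\,\mathrm{kl}(\beta,\alpha)\ge\frac{\rho\alpha}4\Big(\log\frac1\eta+\frac1\rho\Big).$$
Use $\rho\alpha\ge0.9\,\mathbb P\{a\in A\}$ and sum over $a$. $\square$

**Part (a).** By Markov's inequality, with probability at least $1/2$ the posterior probability that the output is wrong is at most $2\delta$. In that case, the posterior probabilities of being bad sum to at most $-\log(1-2\delta)\le4\delta$ over the output arms. At least $k/2$ of them are then at most $\eta=8\delta/k$. Thus $\mathbb E|A|\ge k/4$, and Claim 1 applies.

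**Part (b).** Put $q=N/n$ and $j=\lceil\sqrt k\rceil$. Say that $S$ is *near* a set $A'$ if $|S\setminus A'|\le j$.

**Claim 2.** *There is a family of effective size $N$ such that every set of at most $N/16$ arms has at most $n$ members near it.*

*Proof.* Draw $F=\lceil nq^{-k}\rceil$ independent uniform $k$-sets, and give each weight $1/F$. A fixed set $U$ of size $1\le t\le k$ lies in each with probability at most $(q/8)^t$. By Chernoff's bound, it lies in more than $Fq^t\ge n$ of them with probability at most $(e/8)^n$.

For a fixed $A'$ of size at most $N/16$, the expected number of near members is at most
$$F\,2^k(q/16)^{k-j}\le2n^{j+1}2^{-k}\le1$$
when $k$ is large. The probability that there are $n$ or more is at most $1/n!$. A union bound over the at most $2^n$ choices of $U$ and of $A'$ proves the claim. $\square$

Use this family and $\eta=k^{-1/4}$. The certified set starts empty and grows by at most one arm per sample. When a member first becomes near it, exactly $j$ arms of that member are uncertified. At that moment the member consists of good arms with posterior probability at most
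$$(1-\eta)^j\le e^{-k^{1/4}}.$$
The same bound applies to an output that is not near $A$.

If $|A|\le N/16$, then the output is either not near $A$ or is among the first $n$ members to become near. Hence
$$\mathbb P\{\text{correct and }|A|\le N/16\}\le(n+1)e^{-k^{1/4}}.$$
This tends to zero as $k$ grows, so $\mathbb E|A|\ge N/32$. Claim 1 completes the proof. $\square$

## B PROOF OF THEOREM 3

Split the arms into $G=N/\rho\ge2k$ groups of size $m/N$. Call a $k$-set feasible if it meets $k$ different groups. Make $k$ uniformly chosen groups good and the others bad. There are at most $m$ good arms, and a uniform transversal of the good groups is $(N/m)$-spread. So this is a valid instance, and a correct output identifies all good groups.

**The term $k\log(1/\delta)$.** Pair the $k$ good groups with $k$ distinct bad groups. Swapping the two groups of a pair changes the correct answer. By [20, Lemma 1], each pair must receive $\Omega(\epsilon^{-2}\log(1/\delta))$ samples in expectation.

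**The term $G\log k$.** The argument is in the spirit of [21]. Put $n_0=\lfloor\log k/(20\epsilon^2)\rfloor$. Let $\omega_1$ and $\omega_0$ be the laws of the first $n_0$ rewards from a good and a bad group.

Call a reward sequence *typical* if it has at most $\lceil n_0(\frac12+\epsilon)\rceil$ zeros. Typical sequences have $\omega_0$-probability at least $1/2$. Each of them satisfies
$$\omega_1(x)\ge e^{-5\epsilon(2\epsilon n_0+2)}\omega_0(x)\ge\zeta\,\omega_0(x),\qquad\zeta=e^{-3}k^{-1/2}.$$
Mark every bad group whose initial sequence is typical. Mark a good group with typical initial sequence $x$ with probability $\zeta\omega_0(x)/\omega_1(x)$. For large $k$, with probability at least $0.99$, some good group and at least $G/8$ bad groups are marked.

On this event, choose a marked good group $z$ uniformly. Reveal all initial sequences, all marks, and all good groups other than $z$. The initial sequence of a marked group has the same law whether the group is good or bad. Hence $z$ is uniform among the marked groups not revealed to be good.

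Consider the run in which all unrevealed groups behave as bad groups after their first $n_0$ samples. Given the revealed information, this run is independent of $z$. It agrees with the real run until group $z$ is sampled more than $n_0$ times. Within $t$ samples, at most $t/n_0$ groups are sampled that often, and the output can be correct for at most one further value of $z$. Therefore
$$\mathbb P\{\text{correct within }t\text{ samples}\}\le0.01+\frac8G\Big(\frac t{n_0}+1\Big).$$
Take $t$ to be four times the expected sample complexity. By Markov's inequality the left side is at least $1/2$, so $t=\Omega(Gn_0)$. $\square$

## C PROOF OF LEMMA 9

Let $\sigma$ be the first time the walk in Line 2, continued indefinitely, is at most $-1/\epsilon$. By Hoeffding's inequality, Line 3 answers yes with probability at least $1-\beta\ge1/2$ if $\mu_a\ge\lambda-\epsilon/2$. It does so with probability at most $\beta$ if $\mu_a<\lambda-\epsilon$. This proves the second assertion.

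If $\mu_a\ge\lambda$, an increment $\chi$ of the walk has mean at least $\epsilon/4$. Hoeffding's lemma gives $\mathbb Ee^{-2\epsilon\chi}\le1$. By the maximal inequality for nonnegative supermartingales, $\mathbb P\{\sigma<\infty\}\le e^{-2}$. Hence $y\ge(1-e^{-2})/2\ge1/4$.

For the cost, let $w$ be the probability of reaching Line 3. Since $\tau$ is uniform,
$$w=\mathbb P\{\sigma>\tau\}=\frac1L\,\mathbb E\min(\sigma-1,L).$$
Line 2 takes at most $1+Lw$ samples in expectation, so the total is at most $1+2Lw$.

If $\mu_a\ge\lambda-\epsilon/2$, then $w\le2y$, and the total is at most $1+4Ly$. Otherwise the walk has drift at most $-\epsilon/4$ and increments at least $-1$. Wald's identity then gives
$$Lw\le\mathbb E\sigma\le\frac{1/\epsilon+1}{\epsilon/4}\le\frac8{\epsilon^2},$$
and the total is at most $17/\epsilon^2$. $\square$
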